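# SWAN: Information Pooling without Normality, up to the Sharp Limit on the Number of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-sample multiple testing gains power when each primary statistic is weighted by an auxiliary statistic built from the same data. The two must be independent far into their tails. With $m$ tests and $n$ skewed observations, the usual pair can lose this property once $\log m\gg n^{1/2}$, however the marginal p-values are calibrated. We remove the obstacle by changing the estimator. We construct a randomized version of the sample mean that is normal up to an exponentially small total variation error, for every bounded population. Its variance is known and exceeds the efficient variance by a factor arbitrarily close to one. The construction leads to an algorithm of scaling, winsorizing and normalizing (SWAN). The resulting statistics are asymptotically efficient, and they obey normal theory when $\log m=o(n)$ for bounded data, $\log m=o(n/\log^2n)$ for subexponential data, and $\log m=o(n^{1-2/q})$ under $q$ moments. A lower bound for all estimators shows that the last range is exact and that the others have the right order. Throughout these ranges, grouped and weighted testing procedures control the false discovery rate under a dependence condition that involves only correlations.

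**Keywords:** auxiliary statistic; dependent tests; false discovery rate; moderate deviations; randomized estimator; signed kernel.

## 1 Introduction

Many studies compare two populations on a very large number of features with a modest number of subjects. Because of multiplicity, the decisions depend on the extreme tails of the test statistics, where the central limit theorem is least reliable. This paper asks how many hypotheses can be handled by methods designed for normal data when the data are not normal.

For $d=1,2$, we observe $n_d$ independent copies of a vector $\boldsymbol Y_d=(Y_{1,d},\dots,Y_{m,d})$, and the two samples are independent. The means $\beta_{i,d}$, variances $\sigma_{i,d}^2>0$ and correlations $\rho_{i,j,d}$ are unknown, and so are the shapes of the distributions. We wish to test

$$H_{0,i}:\beta_{i,1}=\beta_{i,2}\quad\text{vs.}\quad H_{1,i}:\beta_{i,1}\ne\beta_{i,2},\qquad 1\le i\le m.\tag{1.1}$$

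Two examples show why normality should not be assumed.

*Differential expression.* Abundance measurements are often skewed or discrete. A gene with the same mean under two conditions may still differ in variance and shape, so permuting the labels does not give an exact test of (1.1).

*Differential co-expression.* When covariance matrices are compared, the summands are products of measurements. These are not normal even when the measurements are.

### 1.1 Auxiliary statistics and the limits of normal theory

When both mean vectors are sparse, a weighted sum of the two sample means indicates where differences are likely to occur. Liu (2014), Cai, Sun and Wang (2019) and Xia, Cai and Sun (2020) use this sum as an auxiliary statistic $S_i$, alongside the standardized difference $T_i$. The GAP procedure of the last paper groups the hypotheses by $S_i$, weights the groups, and applies the procedure of Benjamini and Hochberg (1995), henceforth BH.

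These methods rest on one principle: under the null, $T_i$ must remain standard normal given $S_i$, even when both are of order $\sqrt{\log m}$. Write $n=n_1+n_2$. Xia, Cai and Sun (2020) prove control of the false discovery rate (FDR) under exponential moments when $\log m=o(n^{1/C})$ for some $C>5$.

The range of existing calibrations is limited even without $S_i$. Normal calibration of Student's statistic is accurate for $\log m=o(n^{1/3})$ (Jing, Shao and Wang, 2003; Chang, Shao and Zhou, 2016), and BH can fail beyond that point (Liu and Shao, 2014). The bootstrap extends the range to $o(n^{1/2})$ (Fan, Hall and Yao, 2007; Liu and Shao, 2014). We know of no calibration for an unknown population that has been proved to have vanishing relative error in a larger range while keeping full efficiency. Moreover, Proposition 1 below shows that beyond $n^{1/2}$ even exact marginal p-values would not rescue the auxiliary statistic.

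### 1.2 SWAN: Making the Mean Normal

Let $Z_1,Z_2$ be independent estimators of the two means, and let $\kappa\neq0$. By the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973), $Z_1-Z_2$ and $Z_1+\kappa Z_2$ can be independent only if both estimators are normal. The principle therefore calls for a normally distributed estimator of the mean of an unknown population.

Such an estimator exists, up to an exponentially small error. Consider, for instance, $N$ observations from an arbitrary distribution on $[0,1]$ with mean $\mu$, and fix $\epsilon\in(0,1/4]$. For large $N$, Theorem 1 gives one explicit randomized statistic whose law is within total variation distance $e^{-c_0\epsilon^3N}$ of

$$\mathcal N\Big(\mu,\ \frac1{4(1-3\epsilon)N}\Big).$$

With a small pilot sample, the worst-case variance $1/4$ can be replaced by the actual variance. Winsorizing extends the construction to unbounded data.

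### 1.3 Our Contributions

First, we prove the normalization theorem just described. We also show that, when it is applied to each coordinate separately, the joint law of any two outputs is determined by means and covariances, up to the same error. Second, we find the exact range of $m$ in which an estimator with root-$n$ standard error can obey normal theory, and SWAN attains it (Theorems 2 and 3). Third, we prove FDR control for GAP throughout this range (Theorem 4). Under $q$ moments the range is $\log m=o(n^{1-2/q})$. Student's statistic attains it for $q\le3$ and then stops improving, whereas SWAN attains it for every $q>2$.

Several ingredients have precedents. The product $\prod_k(1+\mathrm itX_k)$ is the device behind the central limit theorem of McLeish (1974). Products of distinct observations estimate powers of a mean without bias (Halmos, 1946), and randomized products estimate exponentials (Beskos et al., 2006).

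Randomized maps from specified parametric families to normal ones appear in Carter (2002) and Brennan, Bresler and Huleihel (2018). The closest work in method is that of Lou, Bresler and Pananjady (2024), who obtain such maps from the positive part of a signed kernel. What is new here is a single kernel that serves a nonparametric class, and the fact that its negative part is exponentially small at any variance above the efficient one.

Data thinning and data fission also produce independent pieces of one sample. They are exact in specified families and otherwise rely on asymptotic normality (Rasines and Young, 2023; Neufeld et al., 2024; Leiner et al., 2025).

### 1.4 Notation and Definitions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $G=2\bar\Phi$. Let $h_r$ be the Hermite polynomials, orthonormal with respect to $\phi$. For a function, $\|\cdot\|_1$ is the Lebesgue $L^1$ norm and $\|\cdot\|_\phi$ is the $L^2$ norm under the standard normal law. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$.

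The set of true nulls is $\mathcal H_0$. If a procedure makes $R$ rejections, its false discovery proportion (FDP) is the number of false rejections divided by $R\vee1$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. Limits are taken as $m,n\to\infty$ with $n_1\asymp n_2$. The constant $C$ may change from line to line.

### 1.5 Organization of the Paper

Section 2 presents the construction and Section 3 its theory. Section 4 treats specific settings, and Section 5 discusses limitations. The proofs of Proposition 1 and the theorems are in the Appendix.

## 2 SWAN: A General Construction of Primary and Auxiliary Statistics

### 2.1 Why Sample Means Are Not Enough

The difficulty is present even when the variances are known.

**Proposition 1** *Let $n_1=n_2$. Let the first population be a centered standard exponential and the second standard normal. Put $T=\sqrt{n_1/2}\,(\bar Y_1-\bar Y_2)$ and $S=\sqrt{n_1/2}\,(\bar Y_1+\bar Y_2)$. If $\log m/n^{1/2}\to\infty$, then for every fixed $t$,*

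$$\mathbb P\big(T\ge t\mid S\ge\sqrt{\log m}\big)\to1 .$$

Here the null hypothesis is true, $T$ and $S$ are uncorrelated, and $T$ is asymptotically standard normal. Yet in the group $\{S\ge\sqrt{\log m}\}$ the p-value tends to zero, even if it is computed from the exact law of $T$.

### 2.2 The SWAN Procedure

Fix $\epsilon\in(0,1/4]$ and put

$$B=\lceil\epsilon^{-1}\log m\rceil,\qquad H=\epsilon^2(n/\log m)^{1/2}.$$

The following steps are carried out for each coordinate $i$ and sample $d$, with independent randomization. We suppress the indices.

**Step 1 (Scaling).** Set aside the first $B$ blocks of $b=\lfloor\epsilon n_d/B\rfloor$ observations as a pilot sample. Let $c$ be the median of the block means, and let $\hat\sigma^2$ be the median of the block variances, computed with divisor $b$. Put $\tau^2=(1+5\epsilon)\hat\sigma^2$, or $\tau=1$ if $\hat\sigma=0$.

**Step 2 (Winsorizing).** Project each of the other $N=n_d-Bb$ observations onto $[c-H\tau,c+H\tau]$. Call the results $X_1,\dots,X_N$.

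**Step 3 (Normalizing).** Draw $\Gamma$ from the gamma distribution with shape $N+1$ and scale one, conditioned on $\Gamma\ge(1-\epsilon)N$. Define

$$a_k=\frac{\sqrt N\,(X_k-c)}{\tau\,\Gamma},\qquad f_{\boldsymbol a}(u)=\prod_{k=1}^N\Big(1-a_k\frac{d}{du}\Big)\phi(u).\tag{2.1}$$

Draw $U$ from the density proportional to $\max(f_{\boldsymbol a},0)$, and return

$$Z=c+\tau U/\sqrt N,\qquad v=\tau^2/N .$$

The primary and auxiliary statistics are the linear combinations used by Xia, Cai and Sun (2020), with $(Z,v)$ in place of the sample mean and its estimated variance:

$$T_i=\frac{Z_{i,1}-Z_{i,2}}{(v_{i,1}+v_{i,2})^{1/2}},\qquad S_i=\frac{Z_{i,1}/v_{i,1}+Z_{i,2}/v_{i,2}}{(1/v_{i,1}+1/v_{i,2})^{1/2}}.\tag{2.2}$$

The p-values are $p_i=G(|T_i|)$. Let $(t_i,s_i)$ be given by (2.2) with $\beta_{i,d}$ in place of $Z_{i,d}$.

**Remark 1** The function $f_{\boldsymbol a}$ is $\phi$ times a polynomial of degree $N$, whose coefficients take $O(N^2)$ arithmetic operations to compute. Step 3 therefore requires only one-dimensional sampling. Step 1 is the median-of-means method; see Lugosi and Mendelson (2019).

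### 2.3 Some Insights on Why SWAN Works

This subsection is informal. Integration by parts gives

$$F(w):=\int e^{wu}f_{\boldsymbol a}(u)\,du=e^{w^2/2}\prod_{k=1}^N(1+a_kw).\tag{2.3}$$

The right side is affine in each observation, so its expectation depends on the population only through the mean. If $c$ equals that mean, then $\mathbb Ef_{\boldsymbol a}=\phi$ exactly.

The variable $\Gamma$ deals with an incorrect center. Without the conditioning it satisfies $\mathbb E(1+y/\Gamma)^N=\sum_{r\le N}y^r/r!$. This is nearly $e^y$, the factor that shifts a normal law.

Given the data, $f_{\boldsymbol a}$ has variance $1-\sum_ka_k^2$. Step 3 thus adds just enough noise to bring the total variance up to the declared value $v$. For this reason the pilot estimate need only be a slight overestimate of the variance, and its error does not enter the null distribution.

The obstacle is that $f_{\boldsymbol a}$ is not a density, since it takes negative values. The main step of the proof shows that its negative part is exponentially small once $\sum_ka_k^2$ is slightly below one and each $a_k$ is small.

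## 3 Theoretical Properties of SWAN

We begin with Step 3 alone, for nonrandom $c$ and $\tau$. Call a random variable $X$ *admissible for* $(c,\tau)$ if

$$|X-c|\le H\tau\ \text{ almost surely},\qquad \mathbb E(X-c)^2\le(1-3\epsilon)\tau^2 .$$

**Theorem 1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon\in(0,1/4]$, let $H\ge1$ satisfy $\epsilon^3N\ge C_0H^2$, and put $\delta=\exp(-c_0\epsilon^3N/H^2)$.*

*(a) Apply Step 3 to $N$ independent copies of an admissible $X$ with mean $\mu$. Then the density of $W=\sqrt N(Z-\mu)/\tau$ is within $\delta$ of $\phi$ in $L^1$.*

*(b) Let $X$ and $X'$ be admissible for $(c,\tau)$ and $(c',\tau')$, with an arbitrary joint law. Apply Step 3 separately to the two coordinates of $N$ independent copies of $(X,X')$. Then the joint density of $(W,W')$ is within $\delta$ in $L^1$ of*

$$\phi(u)\phi(u')\sum_{r=0}^N\lambda_r\,\varrho^r\,h_r(u)h_r(u'),\qquad\varrho=\frac{\mathsf{Cov}(X,X')}{\tau\tau'}.\tag{3.1}$$

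*The coefficients depend only on $(r,N,\epsilon)$, with $\lambda_0=1$ and $0\le\lambda_r\le(1-\epsilon)^{-2r}$.*

In particular, uncorrelated coordinates become independent up to the error $\delta$.

For unbounded data with unknown variances we use one assumption, in which $M\ge1$ may depend on $n$.

(A1) **Tails:** For all $i$ and $d$, the variable $\xi=(Y_{i,d}-\beta_{i,d})/\sigma_{i,d}$ satisfies $\mathbb E\{\xi^2I(|\xi|>M)\}\le M^2/n$.

One may think of $M$ as the size of the largest standardized observation in one coordinate.

**Theorem 2** *Assume (A1) and $M^2\log m=o(n)$. Let $\epsilon\to0$ so slowly that $M^2\log m=o(\epsilon^4n)$, and fix $A>0$. There is an event $\mathcal E$, determined by the pilot samples, with $\mathbb P(\mathcal E^c)=O(m^{-A})$, such that the following hold uniformly over the populations satisfying (A1).*

*(a) On $\mathcal E$, we have $\sigma_{i,d}^2/n_d\le v_{i,d}\le(1+7\epsilon)\sigma_{i,d}^2/n_d$ for all $i$ and $d$.*

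*(b) On $\mathcal E$, uniformly over $i$ and Borel sets $\mathcal B\subset\mathbb R^2$,*

$$\mathbb P\{(T_i,S_i)\in\mathcal B\mid\text{pilot}\}=\Big\{1+O\Big(M\sqrt{\tfrac{\log m}{n}}\Big)\Big\}\,\mathbb P\{\mathcal N((t_i,s_i),\boldsymbol I_2)\in\mathcal B\}+O(m^{-A}).$$

*(c) For each $i$ and $d$, $Z_{i,d}-\bar Y_{i,d}=o_{\mathbb P}(\sigma_{i,d}/\sqrt n)$, where $\bar Y_{i,d}$ is the mean of the whole sample.*

**Remark 2** Under $H_{0,i}$ we have $t_i=0$, so (b) gives the independence principle. It also applies under the alternative. Every rejection region therefore has, up to the stated errors, the power it would have for normal data with variances inflated by at most $1+7\epsilon$. The choice $\epsilon=(M^2\log m/n)^{1/5}$ always meets the conditions. If $M^2\log m\le n^{1-\gamma}$ for some $\gamma>0$, then $\epsilon=1/\log n$ also does, and $M$ need not be known.

The next theorem shows that the condition $M^2\log m=o(n)$ is necessary. Let $\Delta=\beta_{1,1}-\beta_{1,2}$. Call a possibly randomized pair $(\hat\Delta,\hat v)$, with $\hat v>0$, *normally calibrated* over a class of populations if, for some constant $C_1$ and uniformly over the class,

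$$\sup_{0\le t\le4\sqrt{\log m}}\left|\frac{\mathbb P(\hat\Delta-\Delta\ge t\sqrt{\hat v})}{\bar\Phi(t)}-1\right|\to0,\qquad \mathbb P\Big(\hat v>C_1\frac{\sigma_{1,1}^2+\sigma_{1,2}^2}{n}\Big)=O(m^{-1}).\tag{3.2}$$

**Theorem 3** *(a) Let $M\ge2$. A normally calibrated pair exists over the class (A1) if and only if $\log m=o(n/M^2)$.*

*(b) Let $q>2$ and $\kappa>1$. A normally calibrated pair exists over the class in which all standardized coordinates satisfy $\mathbb E|\xi|^q\le\kappa$ if and only if $\log m=o(n^{1-2/q})$.*

We now turn to multiple testing. Partition $\mathbb R$ into a bounded number of nonrandom intervals $I_1,\dots,I_J$, which may vary with $m$, and let $m_l=\#\{i:S_i\in I_l\}$. A *grouped weighted BH procedure* chooses weights $w_l\ge0$ with $\sum_lm_lw_l\le m$, in any data-dependent way. It then applies BH at level $\alpha\in(0,1)$ to the values $\min(p_i/w_l,1)$, where $S_i\in I_l$. GAP, including its search over groupings, is of this form, with the cells of its grid as the intervals.

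(A2) **Weak dependency:** There are $\rho_m=o(1/\log m)$ and $D=D_m\ge1$ such that, for each $i$, at most $D$ indices $j$, including $i$, satisfy $\max_d|\rho_{i,j,d}|>\rho_m$.

**Theorem 4** *Assume (A2) and the conditions of Theorem 2, and let $r_m/D\to\infty$. Every grouped weighted BH procedure based on (2.2) satisfies*

$$\mathbb P(\mathrm{FDP}>\alpha+\zeta,\ R\ge r_m)\to0\qquad\text{for every }\zeta>0 .$$

*Hence $\limsup\mathrm{FDR}\le\alpha$ if $\mathbb P(R\ge r_m)\to1$. The same bound holds with no condition on the signals if the procedure rejects nothing when $R<r_m$.*

**Remark 3** Suppose the weights are at least $m^{-C}$, as they are for GAP. By Theorem 2, $\mathbb P(R\ge r_m)\to1$ whenever $r_m$ of the differences exceed a large enough multiple of $\sqrt{\log m}$ standard errors. Assumption (A2) places no restriction on higher mixed moments, which Theorem 1(b) has removed from the problem. If both correlation matrices have largest eigenvalue at most $\Lambda$, then (A2) holds with $D=2\Lambda/\rho_m^2$.

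## 4 Applications to Specific Settings

### 4.1 Mean Vectors

If $\mathbb E|\xi|^q\le\kappa$, then $\mathbb E\{\xi^2I(|\xi|>M)\}\le\kappa M^{2-q}$, so (A1) holds with $M=(\kappa n)^{1/q}$. Exponential tail bounds are handled in the same way. Theorems 2 and 4 therefore hold in the following ranges.

| Standardized coordinates | Order of $M$ | Range of $\log m$ |
|---|---|---|
| bounded | $1$ | $o(n)$ |
| sub-Gaussian | $\sqrt{\log n}$ | $o(n/\log n)$ |
| subexponential | $\log n$ | $o(n/\log^2n)$ |
| bounded $q$th moment, $q>2$ | $n^{1/q}$ | $o(n^{1-2/q})$ |

For normal calibration, the last row is exact by Theorem 3. The other rows have the right order when the constants defining the classes are large enough. Indeed, the proof of Theorem 3 uses only random signs and one atom of mass less than $1/n$ at a distance of order $\sqrt{n/\log m}$. That population belongs to the class in question once $\log m\gg n/M^2$.

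### 4.2 Covariance Matrices

Suppose the original observations are $p$-vectors with covariances $\sigma_{jk}$, and let $\theta_{jk}$ be the variance of the product of the centered $j$th and $k$th coordinates. Assume $\theta_{jk}\ge\theta_0\sigma_{jj}\sigma_{kk}$ for a constant $\theta_0>0$. Divide each sample into batches of a fixed size $b_0\ge2$, and let $\boldsymbol Y$ list the $m=p(p+1)/2$ entries of the unbiased sample covariance matrix of a batch. Entry $(j,k)$ has mean $\sigma_{jk}$ and variance

$$\frac{\theta_{jk}}{b_0}+\frac{\sigma_{jj}\sigma_{kk}+\sigma_{jk}^2}{b_0(b_0-1)},$$

so batching inflates the variance by a factor $1+O(1/b_0)$.

Each entry is a fixed linear combination of products of two centered coordinates. After standardization it has bounded $q$th moments if the standardized coordinates have bounded $2q$th moments, and it is subexponential if they are sub-Gaussian. Theorems 2 and 4 thus apply when $\log p=o(n^{1-2/q})$ and $\log p=o(n/\log^2n)$, respectively. Here (A2) refers to the correlations between the entries.

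### 4.3 Transferring Other Procedures

Suppose the coordinates are independent and $|\xi|\le M$. On $\mathcal E$, Step 2 then changes nothing, as shown in Section A.3. Summing the errors in Theorem 1(a) shows that the conditional law of the whole array $(Z_{i,d})$ is within $O(m^{-A})$ of $\bigotimes_{i,d}\mathcal N(\beta_{i,d},v_{i,d})$, for every $A$.

Consequently, any procedure that controls the FDR at level $\alpha$ for independent normal observations with known variances has $\mathrm{FDR}\le\alpha+O(m^{-A})$ when applied to the output of SWAN. This requires no condition on the signals or on the form of the procedure.

## 5 Discussion

The thresholds $n^{1/3}$ and $n^{1/2}$ in large-scale testing are properties of particular statistics. Once the estimator may be changed, skewness and unknown variances impose no further limit on normal theory. The limit is $n/M^2$, set by the size of the largest observations.

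The results have several limitations. SWAN is randomized, although Theorem 2(c) shows that the added noise is asymptotically negligible. The constants in the proofs are far from optimized, and we have not studied how to choose $\epsilon$ in small samples. Theorem 3 concerns accurate calibration and does not exclude conservative FDR control in a larger range. Finally, SWAN does not remove bias. In high-dimensional regression and graphical models, the bias from estimating nuisance parameters imposes its own restrictions, and we make no claim for those settings.

## A Proofs

### A.1 Technical Lemmas

By (2.3) and Fourier inversion, for every real $\theta$,

$$f_{\boldsymbol a}(u)=\frac1{2\pi}\int e^{-(\theta+\mathrm it)u}F(\theta+\mathrm it)\,dt.\tag{A.1}$$

Put $\nu(\boldsymbol a)=\|f_{\boldsymbol a}\|_1-1$. Since $\int f_{\boldsymbol a}=1$, this is twice the mass of the negative part. It also equals the $L^1$ distance between $f_{\boldsymbol a}$ and the density sampled in Step 3.

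The first lemma applies the saddlepoint method (Daniels, 1954) to this signed function.

**Lemma 1** *Let $0<\epsilon\le1/4$. If $\max_k|a_k|\le\eta\le\epsilon^{3/2}/10$ and $\sum_ka_k^2\le1-\epsilon/2$, then $\nu(\boldsymbol a)\le4\exp\{-\epsilon^3/(512\eta^2)\}$.*

**Proof.** Put $\theta_*=\epsilon/(8\eta)$. For $|\theta|\le\theta_*$, let $L(\theta)=\log F(\theta)$ and $\tilde a_k=a_k/(1+\theta a_k)$. Then $|\tilde a_k|\le2\eta$ and

$$\sum_k\tilde a_k^2\le\frac{1-\epsilon/2}{(1-\epsilon/8)^2}\le1-\frac\epsilon4 .$$

Hence $L'(\theta)=\theta+\sum_k\tilde a_k$ and $L''(\theta)=1-\sum_k\tilde a_k^2\ge\epsilon/4$.

Define $\chi(x)=(1+\mathrm ix)e^{-\mathrm ix-x^2/2}$. We have $|\chi(x)|^2=(1+x^2)e^{-x^2}\le1$. Also $\chi'(x)=-\mathrm ix^2e^{-\mathrm ix-x^2/2}$, so $|\chi(x)-1|\le|x|^3/3$. Direct substitution gives

$$F(\theta+\mathrm it)=\exp\{L(\theta)+\mathrm itL'(\theta)-t^2L''(\theta)/2\}\prod_k\chi(t\tilde a_k).\tag{A.2}$$

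At $u=L'(\theta)$, equations (A.1) and (A.2) show that the real number $f_{\boldsymbol a}(u)$ is a positive multiple of $\int e^{-t^2L''(\theta)/2}\prod_k\chi(t\tilde a_k)\,dt$. This integral differs from $\{2\pi/L''(\theta)\}^{1/2}$ by at most

$$\frac13\sum_k|\tilde a_k|^3\int|t|^3e^{-t^2L''(\theta)/2}dt\le\frac{8\eta}{3L''(\theta)^2}<\Big\{\frac{2\pi}{L''(\theta)}\Big\}^{1/2}.$$

The last step uses $L''(\theta)^{3/2}\ge\epsilon^{3/2}/8\ge5\eta/4$. Therefore $f_{\boldsymbol a}>0$ on $[L'(-\theta_*),L'(\theta_*)]$.

For $u\ge L'(\theta_*)$, the same two equations with $\theta=\theta_*$ give $|f_{\boldsymbol a}(u)|\le e^{L(\theta_*)-\theta_*u}(\pi\epsilon/2)^{-1/2}$. Moreover,

$$\theta_*L'(\theta_*)-L(\theta_*)=\int_0^{\theta_*}\theta L''(\theta)\,d\theta\ge\frac{\epsilon^3}{512\eta^2},\qquad \theta_*(\pi\epsilon/2)^{1/2}\ge1 .$$

So the integral of $|f_{\boldsymbol a}|$ over this half-line is at most $\exp\{-\epsilon^3/(512\eta^2)\}$. The left half-line is treated in the same way. ∎

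**Lemma 2** *Let $0<\epsilon\le1/4$. Let the $a_k$ be independent, with $|a_k|\le\eta\le\epsilon^{3/2}/10$ and $\sum_k\mathbb Ea_k^2\le1-\epsilon$. Then, for an absolute constant $C$,*

$$\|\nu(\boldsymbol a)\|_2\le C\exp\{-\epsilon^3/(512\eta^2)\},\qquad\big\|\,\|f'_{\boldsymbol a}\|_1\big\|_2\le C/\epsilon .$$

**Proof.** For $\theta=\pm1$ we have $0\le(1+\theta a_k)e^{-\theta a_k}\le1$, and so

$$|1+(\theta+\mathrm it)a_k|^2e^{-2\theta a_k}\le1+e^{2\eta}t^2a_k^2 .$$

Use (A.1) and its derivative in $u$, with $\theta$ equal to the sign of $u-\sum_ka_k$. Both $|f_{\boldsymbol a}(u)|$ and $|f'_{\boldsymbol a}(u)|$ are then at most $\frac12e^{-|u-\sum_ka_k|}\mathcal J$, where

$$\mathcal J=\int(1+t^2)^{1/2}e^{-t^2/2}\prod_k(1+e^{2\eta}t^2a_k^2)^{1/2}dt .$$

Thus $\|f_{\boldsymbol a}\|_1\le\mathcal J$ and $\|f_{\boldsymbol a}'\|_1\le\mathcal J$.

For $x,y\ge0$,

$$\mathbb E\{(1+xa_k^2)e^{ya_k^2}\}\le1+(x+y)e^{y\eta^2}\mathbb Ea_k^2 .$$

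Take $x=e^{2\eta}t^2$ and $0\le y\le\epsilon/(4\eta^2)$. We have $e^{\epsilon/4}(1-\epsilon)\le1-3\epsilon/4$ and $e^{2\eta}(1-3\epsilon/4)\le1-\epsilon/2$. Independence therefore gives

$$\mathbb E\Big\{e^{y\sum_ka_k^2}\prod_k(1+e^{2\eta}t^2a_k^2)\Big\}\le\exp\{(1-\epsilon/2)t^2+(1-3\epsilon/4)y\}.\tag{A.3}$$

With $y=0$, Minkowski's inequality yields $\|\mathcal J\|_2\le\int(1+t^2)^{1/2}e^{-\epsilon t^2/4}dt\le C/\epsilon$. This proves the second claim.

Let $\mathcal D=\{\sum_ka_k^2>1-\epsilon/2\}$. Its indicator is at most $\exp\{y(\sum_ka_k^2-1+\epsilon/2)\}$. Taking $y=\epsilon/(4\eta^2)$ in (A.3) gives

$$\|\mathcal J I_{\mathcal D}\|_2\le(C/\epsilon)e^{-\epsilon^2/(32\eta^2)}\le Ce^{-\epsilon^2/(64\eta^2)},$$

because $\epsilon^2/\eta^2\ge100/\epsilon$. On $\mathcal D$ we use $\nu(\boldsymbol a)\le\mathcal J$, and off $\mathcal D$ we use Lemma 1. ∎

For $\rho\in(0,1)$, let $\mathcal T$ be the Ornstein–Uhlenbeck operator that multiplies Hermite components of total degree $r$ by $\rho^{r/2}$. On $\mathbb R^2$ it commutes with rotations and acts factor by factor on product functions. Nelson's (1973) inequality states that $\mathcal T$ is a contraction from $L^{1+\rho}$ to $L^2$ of the standard normal law. For the indicator $g$ of a set of normal measure $\pi$, it gives

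$$\|\mathcal Tg\|_\phi\le\pi^{1/(1+\rho)}\le\pi^{1-\rho}.\tag{A.4}$$

**Lemma 3** *Let $m\ge3$, $\rho\le1/4$ and $\rho\log m\le1$. Let $1=u_0>u_1>\dots>u_K\ge1/m$, and put $\ell_j(x)=u_j^{-1}I\{G(|x|)\le u_j\}$. Then*

$$\sum_{j=1}^K\|\mathcal T(\ell_j-\ell_{j-1})\|_\phi\le C\sqrt{\rho\log m}.$$

**Proof.** Let $\Psi(x)=(\rho^{r/2}h_r(x))_{r\ge0}$, a square-summable sequence. Since $h_r'=\sqrt r\,h_{r-1}$ and $r\le2^{r-1}$, Mehler's formula gives

$$|\Psi'(x)|^2\le\rho\sum_{r\ge0}(2\rho)^rh_r(x)^2=\frac{\rho}{\sqrt{1-4\rho^2}}\exp\Big(\frac{2\rho x^2}{1+2\rho}\Big)\le2\rho e^{2\rho x^2}.$$

Let $\omega$ be uniform on $(0,1)$, and put $x_j=\pm G^{-1}(u_j\omega)$ with one independent random sign common to all $j$. Then $x_j$ has density $\ell_j\phi$, so $\mathbb E\Psi(x_j)$ lists the Hermite coefficients of $\mathcal T\ell_j$.

The $|x_j|$ increase with $j$, and $x_K^2\le2\log(m/\omega)$ because $G(x)\le e^{-x^2/2}$. The sum in the lemma is therefore at most

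$$\mathbb E\sum_j|\Psi(x_j)-\Psi(x_{j-1})|\le\sqrt{2\rho}\,\mathbb E\big(|x_K|e^{\rho x_K^2}\big)\le2\sqrt\rho\,\mathbb E\big\{(m/\omega)^{2\rho}\sqrt{\log(m/\omega)}\big\}.$$

The right side is at most $C\sqrt{\rho\log m}$. ∎

### A.2 Proof of Theorem 1

By rescaling we may assume $\tau=\tau'=\sqrt N$. Let $\gamma_0=(1-\epsilon)N$, and let $p(\gamma)\propto\gamma^Ne^{-\gamma}$ on $[\gamma_0,\infty)$ be the density of $\Gamma$. Before conditioning, the gamma variable exceeds $N$ with probability at least $1/2$. Stirling's bound then gives

$$p(\gamma_0)\le\frac{2\gamma_0^Ne^{-\gamma_0}}{N!}\le N^{-1/2}e^{-\epsilon^2N/2}.\tag{A.5}$$

For $y$ between $c$ and $\mu$ and for $\gamma\ge\gamma_0$, put $a_k(y,\gamma)=(X_k-y)/\gamma$. Admissibility implies $|X-y|\le2H\tau$ and $\mathbb E(X-y)^2\le\mathbb E(X-c)^2$. Hence

$$|a_k(y,\gamma)|\le\eta:=\frac{3H}{\sqrt N},\qquad\sum_k\mathbb Ea_k(y,\gamma)^2\le\frac{1-3\epsilon}{(1-\epsilon)^2}\le1-\epsilon .$$

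If $C_0\ge900$, Lemma 2 applies to each of these vectors. Define the signed kernel

$$K_y(z)=\int_{\gamma_0}^\infty f_{\boldsymbol a(y,\gamma)}(z-y)\,p(\gamma)\,d\gamma ,$$

and let $Q$ be the conditional density of $Z$ given the data.

**Step 1: $Q$ is close to $K_c$.** We have $\|Q-K_c\|_1\le\int\nu(\boldsymbol a(c,\gamma))p(\gamma)\,d\gamma$. By Minkowski's inequality and Lemma 2, the $L^2$ norm of this random variable is at most $C\exp\{-\epsilon^3/(512\eta^2)\}$.

**Step 2: The center hardly matters.** Write $p(\gamma)=C_N\gamma^Ne^{-\gamma}$. For real $w$, equation (2.3) and the substitution $x=\gamma-yw$ give

$$\int e^{wz}K_y(z)\,dz=C_Ne^{w^2/2}\int_{\gamma_0-yw}^\infty e^{-x}\prod_k(x+X_kw)\,dx .$$

The center $y$ now appears only in the lower limit. The derivative of this expression in $y$ is

$$p(\gamma_0)\,w\,e^{w^2/2+yw}\prod_k\{1+a_k(y,\gamma_0)w\},$$

which is the transform of $-p(\gamma_0)f'_{\boldsymbol a(y,\gamma_0)}(\cdot-y)$. By uniqueness of two-sided Laplace transforms,

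$$K_c-K_\mu=-p(\gamma_0)\int_\mu^cf'_{\boldsymbol a(y,\gamma_0)}(\cdot-y)\,dy .$$

Admissibility gives $|c-\mu|\le\tau=\sqrt N$. By (A.5) and Lemma 2, the $L^2$ norm of $\|K_c-K_\mu\|_1$ is at most $(C/\epsilon)e^{-\epsilon^2N/2}$. Since $\epsilon^2N\ge900/\epsilon$, this is at most $Ce^{-\epsilon^2N/4}$.

Together, the two steps show that $E=\|Q-K_\mu\|_1$ satisfies

$$\|E\|_2\le\delta_1:=C\exp\{-\epsilon^3N/(4608H^2)\}.$$

**Step 3: The expected kernels.** The variables $X_k-\mu$ are independent with mean zero. By (2.3), $\mathbb EK_\mu=\phi(\cdot-\mu)$. The density of $Z$ is $\mathbb EQ$, so (a) holds with error $\delta_1$.

In (b), the joint density of $(Z,Z')$ is $\mathbb E(Q\otimes Q')$, and

$$\|Q\otimes Q'-K_\mu\otimes K'_{\mu'}\|_1\le E+(1+E)E' .$$

The right side has expectation at most $2\delta_1+\delta_1^2$. In our units $\mathsf{Cov}(X,X')=N\varrho$. After centering at $(\mu,\mu')$, the transform of $\mathbb E(K_\mu\otimes K'_{\mu'})$ is

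$$e^{(w^2+w'^2)/2}\,\mathbb E\Big(1+\frac{N\varrho ww'}{\Gamma\Gamma'}\Big)^N=e^{(w^2+w'^2)/2}\sum_{r=0}^N\lambda_r\frac{(\varrho ww')^r}{r!},$$

where $\Gamma$ and $\Gamma'$ are independent and

$$\lambda_r=\frac{N!\,N^r}{(N-r)!}\,(\mathbb E\Gamma^{-r})^2\le(1-\epsilon)^{-2r}.$$

The transform of $\phi h_r$ is $e^{w^2/2}w^r/\sqrt{r!}$, so this is the transform of (3.1). Finally, take $c_0=1/9216$, and take $C_0$ so large that $2\delta_1+\delta_1^2\le\delta$. ∎

### A.3 Proof of Theorem 2

The condition on $\epsilon$ says that $M=o(H)$. In particular $H\to\infty$, and the block size satisfies $b\asymp H^2/\epsilon^2$.

**Step 1: The pilot event.** Let $\mathcal E$ be the event that $|c-\beta|\le\epsilon\sigma$ and $|\hat\sigma^2/\sigma^2-1|\le\epsilon/2$ for all $i$ and $d$.

A block mean violates the first bound with probability at most $1/(b\epsilon^2)=o(1)$. For a block variance $\hat\sigma_l^2$, split $\xi^2$ according to whether $|\xi|\le M$. The first part has variance at most $M^2$, and the second has mean at most $M^2/n$. Hence

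$$\mathbb E|\hat\sigma_l^2/\sigma^2-1|\le M/\sqrt b+2M^2/n+1/b=o(\epsilon).$$

Each block thus satisfies both bounds with probability at least $3/4$ for large $n$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le2me^{-B/8}=O(m^{-A})$.

On $\mathcal E$ we have $\sigma^2\le\tau^2\le(1+5\epsilon)(1+\epsilon/2)\sigma^2$. Since $(1-\epsilon)n_d\le N\le n_d$, part (a) follows for small $\epsilon$.

**Step 2: Winsorizing.** Condition on a pilot sample in $\mathcal E$. For small $\epsilon$, the winsorized variable $X$ satisfies

$$\mathbb E(X-c)^2\le\mathbb E(Y-c)^2\le(1+\epsilon^2)\sigma^2\le(1-3\epsilon)\tau^2 .$$

So $X$ is admissible. Since $\epsilon^3N/H^2\asymp\epsilon^{-1}\log m$, Theorem 1 applies with $\delta=O(m^{-A})$ for every $A$.

The winsorizing interval contains $[\beta-M\sigma,\beta+M\sigma]$. Therefore $e=(Y-X)/\sigma$ satisfies $|e|\le|\xi|I(|\xi|>M)$, and (A1) gives

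$$\mathbb E|e|\le M/n,\qquad\mathbb Ee^2\le M^2/n.\tag{A.6}$$

For two coordinates of one sample, splitting on $|\xi_j|\le M$ gives $|\mathbb Ee_i\xi_j|\le2M^2/n$. Also $|\mathsf{Cov}(e_i,e_j)|\le M^2/n$. Since $\tau\ge\sigma$, the coefficient in (3.1) satisfies

$$|\varrho_{i,j,d}|\le|\rho_{i,j,d}|+5M^2/n.\tag{A.7}$$

**Step 3: Part (b).** Let $\boldsymbol W_i=(W_{i,1},W_{i,2})$ be the standardized outputs in Theorem 1, centered at the means of the winsorized variables. The map in (2.2) is a rotation $\boldsymbol O_i$ of $(Z_{i,1}/\sqrt{v_{i,1}},Z_{i,2}/\sqrt{v_{i,2}})$. By (A.6),

$$(T_i,S_i)=(t_i,s_i)+\boldsymbol O_i\boldsymbol W_i+\boldsymbol b_i,\qquad|\boldsymbol b_i|\le M\sqrt{2/n},\tag{A.8}$$

where $\boldsymbol O_i$ and $\boldsymbol b_i$ are fixed given the pilot. The samples are independent, so the law of $\boldsymbol O_i\boldsymbol W_i$ is within $O(m^{-A})$ of $\mathcal N(0,\boldsymbol I_2)$.

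Consider the ball of radius $1+\sqrt{2A\log m}$ about the origin. Inside it, the densities of $\mathcal N(\boldsymbol b_i,\boldsymbol I_2)$ and $\mathcal N(0,\boldsymbol I_2)$ have ratio $1+O(M\sqrt{\log m/n})$. Outside it, each has mass at most $m^{-A}$. This proves (b).

**Step 4: Part (c).** We have $N/\Gamma=1+O_{\mathbb P}(N^{-1/2})$. By (A.6), $\mathbb E(X-c)^2/\tau^2\to1$. The average of the $(X_k-c)^2/\tau^2$ has variance at most $H^2/N\to0$. Hence $\sum_ka_k^2\to1$ and $\sum_k|a_k|^3\to0$ in probability.

By (A.2) at $\theta=0$, which is an identity for every $\boldsymbol a$, the conditional characteristic function of $U-\sum_ka_k$ is within $\nu(\boldsymbol a)$ of

$$e^{-t^2(1-\sum_ka_k^2)/2}\prod_k\chi(ta_k).$$

This tends to one in probability, and $\nu(\boldsymbol a)\to0$ in probability by Lemma 2. Thus $U=\sum_ka_k+o_{\mathbb P}(1)$. Since $\bar X-c=o_{\mathbb P}(\sigma)$,

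$$Z=c+(N/\Gamma)(\bar X-c)+o_{\mathbb P}(\sigma/\sqrt n)=\bar X+o_{\mathbb P}(\sigma/\sqrt n).$$

Undoing the winsorizing changes $\bar X$ by $O_{\mathbb P}(\sigma M/n)$. Including the pilot observations changes the average by a centered variable with unconditional variance $\sigma^2(1/N-1/n_d)=O(\epsilon\sigma^2/n)$. Both changes are $o_{\mathbb P}(\sigma/\sqrt n)$. ∎

### A.4 Proof of Theorem 3

Sufficiency follows from Theorem 2 with $\hat\Delta=Z_{1,1}-Z_{1,2}$, $\hat v=v_{1,1}+v_{1,2}$ and $A=9$. In part (b), take $M=(\kappa n)^{1/q}$.

For necessity, use the same $M$. Suppose that (3.2) holds and that $M^2\log m/n$ is bounded away from zero along a subsequence. Under $\mathbb P_0$, let all coordinates in both samples be independent random signs. Under $\mathbb P_1$, replace the first coordinate of each observation in the first sample, independently with probability $\pi=\zeta/n$, by $-x_0$, where

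$$x_0=2\sqrt{2C_1n/\log m}.$$

The constant $\zeta\in(0,1/2]$ will be chosen below. Along the subsequence, $x_0\le C_2M$ with $C_2$ not depending on $\zeta$.

The modified coordinate has mean $-\pi x_0\to0$. Its variance tends to one, because $\pi x_0^2\to0$. For large $n$ we therefore have, in cases (a) and (b) respectively,

$$\mathbb E\{\xi^2I(|\xi|>M)\}\le4\zeta C_2^2M^2/n,\qquad\mathbb E|\xi|^q\le1+o(1)+\zeta\kappa(2C_2)^q .$$

Choose $\zeta$ so small that $\mathbb P_1$ belongs to the class.

As measures on the data, $\mathbb P_1\ge(1-\pi)^{n_1}\mathbb P_0\ge(1-\zeta)\mathbb P_0$. Put $t=\sqrt{\log m}$. If $\hat v\le2C_1/n$, then $\pi x_0/\sqrt{\hat v}\ge2\zeta/t$. Hence

$$\mathbb P_1\big\{\hat\Delta+\pi x_0\ge(t+2\zeta/t)\sqrt{\hat v}\big\}\ge(1-\zeta)\,\mathbb P_0\big(\hat\Delta\ge t\sqrt{\hat v},\ \hat v\le2C_1/n\big).$$

We have $\Delta=0$ under $\mathbb P_0$, and $m^{-1}=o\{\bar\Phi(t)\}$. So (3.2) shows that the right side is $\{1-\zeta+o(1)\}\bar\Phi(t)$. We have $\Delta=-\pi x_0$ under $\mathbb P_1$, so the left side is

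$$\{1+o(1)\}\bar\Phi(t+2\zeta/t)\le\{e^{-2\zeta}+o(1)\}\bar\Phi(t).$$

This is a contradiction, since $e^{-2\zeta}<1-\zeta$. ∎

### A.5 Proof of Theorem 4

We bound the number of false rejections by second moments, as in Liu and Shao (2014) and Xia, Cai and Sun (2020). Condition on a pilot sample in $\mathcal E$; all bounds below are uniform over such samples. Use the operator $\mathcal T$ with

$$\rho=(1-\epsilon)^{-2}(\rho_m+5M^2/n)=o(1/\log m).$$

**Step 1: A second-moment inequality.** Let $g_i:\mathbb R^2\to[-m,m]$ have mean zero under the standard normal law. We claim that, for large $n$,

$$\Big\|\sum_ig_i(\boldsymbol W_i)\Big\|_2\le\Big(D\sum_i\|g_i\|_\phi^2\Big)^{1/2}+\sum_i\|\mathcal Tg_i\|_\phi+\frac1m .\tag{A.9}$$

For pairs with $\max_d|\rho_{i,j,d}|>\rho_m$, including $i=j$, use $|g_ig_j|\le(g_i^2+g_j^2)/2$ and Theorem 1(a). These pairs contribute at most $D\sum_i\|g_i\|_\phi^2$ to the second moment, apart from approximation errors.

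For any other pair, apply Theorem 1(b) to each of the two independent samples, and use (A.7). Let $\hat g_i(r_1,r_2)$ denote the Hermite coefficients of $g_i$. Apart from approximation errors,

$$|\mathbb Eg_i(\boldsymbol W_i)g_j(\boldsymbol W_j)|\le\sum_{r_1,r_2}\rho^{r_1+r_2}|\hat g_i(r_1,r_2)\hat g_j(r_1,r_2)|\le\|\mathcal Tg_i\|_\phi\|\mathcal Tg_j\|_\phi .$$

The approximation errors total $O(m^4\delta)$, which is eventually at most $m^{-2}$. This proves (A.9).

**Step 2: One interval.** Fix $l$ and $\zeta>0$. Let $T_i^\circ$ be the first coordinate of $\boldsymbol O_i\boldsymbol W_i$, and define

$$V(u)=\#\{i\in\mathcal H_0:S_i\in I_l,\ G(|T_i^\circ|)\le u\},\qquad u\ge0 .$$

Let $\pi_i$ be the probability that $S_i\in I_l$ when $\boldsymbol W_i$ in (A.8) is exactly standard normal. Under that law, $T_i^\circ$ and $S_i$ are independent. Put $\Pi=\sum_{i\in\mathcal H_0}\pi_i$ and $r'=\sqrt{Dr_m}$, so that $D\ll r'\ll r_m$. We show that, uniformly in $u\ge0$,

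$$V(u)\le(1+\zeta)^2u\,m_l+o_{\mathbb P}(r_m).\tag{A.10}$$

If $\Pi\le r'$, then $V(u)\le V(1)=O_{\mathbb P}(r')$ by Markov's inequality, and (A.10) holds.

Suppose $\Pi>r'$. By concavity, $\sum_i\pi_i^{1-x}\le m^x\Pi$ for $0<x<1$. Apply (A.9) to the centered indicators $I(S_i\in I_l)-\pi_i$ for $i\in\mathcal H_0$. By (A.4) and the Cauchy–Schwarz inequality,

$$\|V(1)-\Pi\|_2\le\sqrt{D\Pi}+\sum_i(\pi_i^{2-2\rho}-\pi_i^2)^{1/2}+\frac1m\le\sqrt{D\Pi}+\Pi\sqrt{m^{2\rho}-1}+\frac1m=o(\Pi).$$

Let $u_j=(1+\zeta)^{-j}$, and let $K$ be the largest index with $u_K\Pi\ge r'$. Then $u_K\ge1/m$ and $K=O(\log m)$. With $\ell_j$ as in Lemma 3, apply (A.9) to

$$g_i=I(S_i\in I_l)\,(\ell_j-\ell_{j-1})(T_i^\circ),\qquad i\in\mathcal H_0 .$$

These functions have mean zero and $\|g_i\|_\phi^2\le\pi_i/u_j$. By (A.4), $\|\mathcal Tg_i\|_\phi\le\pi_i^{1-\rho}\|\mathcal T(\ell_j-\ell_{j-1})\|_\phi$. Summing over $j$ and using Lemma 3, we obtain

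$$\frac1\Pi\Big\|\max_{j\le K}\Big|\frac{V(u_j)}{u_j}-V(1)\Big|\Big\|_2\le\sum_{j=1}^K\sqrt{\frac D{u_j\Pi}}+Cm^\rho\sqrt{\rho\log m}+\frac Km\to0 .$$

The first sum is geometric and is of order $\sqrt{D/r'}$.

With probability tending to one, therefore, $V(1)\le2\Pi$ and $V(u_j)\le(1+\zeta)u_jV(1)$ for all $j\le K$. Monotonicity of $V$ and the bound $V(1)\le m_l$ give (A.10) for $u\ge u_K$. For $u<u_K$, we have $V(u)\le V(u_K)\le2(1+\zeta)^2r'$. This proves (A.10).

**Step 3: Combining the intervals.** For $i\in\mathcal H_0$, (A.8) gives $|T_i-T_i^\circ|=o\{(\log m)^{-1/2}\}$. Considering separately $|T_i|\le3\sqrt{\log m}$ and its complement, we find that, for large $n$,

$$G(|T_i^\circ|)\le(1+\zeta)p_i+m^{-2}.$$

A hypothesis in group $l$ is rejected only if $p_i\le w_l\alpha R/m$. Since (A.10) holds uniformly in $u$, it applies at this random threshold. The number of false rejections is thus at most

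$$(1+\zeta)^3\frac{\alpha R}m\sum_lm_lw_l+o_{\mathbb P}(r_m)\le(1+\zeta)^3\alpha R+o_{\mathbb P}(r_m).$$

Divide by $R$ on the event $R\ge r_m$. As $\zeta$ is arbitrary, the first assertion follows. The assertions about the FDR follow because $\mathrm{FDP}\le1$. ∎

### A.6 Proof of Proposition 1

Let $k=n_1\ge2$ and $X=\sqrt k\,\bar Y_1$. Given $\sqrt2S=u$, we have $\sqrt2T=2X-u$. Up to a constant, the conditional log-density of $X$ is

$$\ell(x)=(k-1)\log(\sqrt k+x)-\sqrt kx-(u-x)^2/2,\qquad x>-\sqrt k .$$

It satisfies $\ell''\le-1$ and $\ell'(x)=u-2x+(x^2-1)/(\sqrt k+x)$. For $u\ge2$ the mode $x_*$ is at least $u/2$, and so

$$2x_*-u=\frac{x_*^2-1}{\sqrt k+x_*}\ge\frac{u^2/4-1}{\sqrt k+u/2}.$$

The right side tends to infinity uniformly over $u\ge\sqrt{2\log m}$. Conditionally on $u$, integration by parts gives $\mathbb E(X-x_*)^2\le-\mathbb E\{(X-x_*)\ell'(X)\}=1$. Chebyshev's inequality completes the proof. ∎
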